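# Incompatible Goals in Large Covariance Estimation with Pervasive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which goals of covariance estimation a single matrix can meet in an approximate factor model with a fixed number $K$ of pervasive factors, a sparse error covariance, $T$ observations and $p\gtrsim T$ series. The relative Frobenius bound for the POET estimator of Fan, Liao and Mincheva (2013) contains the term $\sqrt p\log p/T$. This term can be removed, but only by giving up entrywise accuracy. For Gaussian data with $p/T\to\infty$, every entrywise consistent estimator has worst-case relative Frobenius error at least $(1-o(1))\sqrt{Kp}/T$. For i.i.d. data with errors independent of the factors, POET attains this constant, apart from the error in the sparse part. Consistency in both norms therefore requires $p=o(T^2)$, although either norm alone allows $\log p$ to grow as a power of $T$.

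A second conflict concerns positive definiteness. In the same i.i.d. model we find the asymptotic minimax ratio of actual to oracle portfolio variance, the worst case being over the loadings and a nonrandom signal vector. With $\gamma=p/T$, it equals $(1+\sqrt\gamma)^2/(1+2\sqrt\gamma)$. Positive definite estimators formed without knowledge of the signal attain it only up to $\gamma=(3+\sqrt5)/2$. For large $\gamma$ the best of them has ratio about $\gamma/4$, as does POET, whereas an indefinite estimator has ratio about $\sqrt\gamma/2$.

## 1 Introduction

A large covariance matrix is usually estimated once and then put to several uses. Its entries are reported, its quadratic forms serve as risk forecasts, and its inverse is passed to a portfolio optimizer. Theory for such estimators therefore tends to bound the error of one matrix in several norms. Whether these bounds can be improved together is a different question from whether each can be improved alone.

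We study this question in the approximate factor model
$$y_t=Bf_t+u_t,\qquad \Sigma=\operatorname{cov}(y_t)=BB'+\Sigma_u,\qquad t=1,\dots,T. \tag{1.1}$$
Only the mean-zero vectors $y_t\in\mathbb R^p$ are observed. The number $K$ of factors is fixed, $\operatorname{cov}(f_t)=I_K$, and the eigenvalues of $B'B$ are of order $p$. The sparsity of $\Sigma_u$ is measured by $m_p=\max_i\sum_j|\sigma_{u,ij}|^q$ for some $q\in[0,1)$.

Fan, Liao and Mincheva (2013), henceforth FLM, introduced the POET estimator for this model. Write $\omega_T=p^{-1/2}+\sqrt{\log p/T}$ and $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. Under the conditions recalled in Section 3.1, their Theorem 3.2 gives
$$\begin{gathered}\|\hat\Sigma-\Sigma\|_\Sigma=O_p\Big(\frac{\sqrt p\log p}{T}+m_p\omega_T^{1-q}\Big),\\ \|\hat\Sigma-\Sigma\|_{\max}=O_p(\omega_T),\qquad \|\hat\Sigma^{-1}-\Sigma^{-1}\|=O_p(m_p\omega_T^{1-q}).\end{gathered} \tag{1.2}$$
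The last two bounds tolerate exponentially large $p$, but the first is useful only below $p\approx T^2$. Terms of this kind also occur in Fan, Fan and Lv (2008), Fan, Liao and Mincheva (2011) and Fan, Liu and Wang (2018).

Our first result explains this term. It is not part of the minimax rate for $\|\cdot\|_\Sigma$: multiplying the low-rank part of POET by $T/(p+T)$ removes it and preserves the bound for the inverse. It is instead the cost of asking for entrywise accuracy as well. In the Gaussian model with $p/T\to\infty$, any entrywise consistent estimator has worst-case relative error at least $(1-o(1))\sqrt{Kp}/T$, even if it is given the factors and $\Sigma_u$. In that model the corresponding term for POET is exactly $(1+o_p(1))\sqrt{Kp}/T$. If the second bound in (1.2) is to be kept, the term $\sqrt p\log p/T$ can thus be improved by the factor $\log p$ and no further.

Our second result concerns portfolio allocation, the main application in FLM, and the requirement that the estimate be positive definite. For i.i.d. data with errors independent of the factors and $p\gtrsim T$, we compute two exact asymptotic minimax values for the ratio of actual to oracle variance. One is over all portfolio rules. The other is over plug-in rules based on a positive definite matrix that is estimated without knowing the user's signal. The two agree for $p/T\le(3+\sqrt5)/2$ and separate beyond that point, by a factor that grows like $\frac12\sqrt{p/T}$.

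The closest earlier work is on eigenvalue shrinkage in the spiked model, with fixed spikes, white noise and $p/T$ tending to a constant. Donoho, Gavish and Johnstone (2018) showed that the best shrinker depends on the loss. Donoho and Ghorbani (2018) posed the problem of one covariance estimate serving many portfolio users and solved it among orthogonally equivariant procedures. The factor $T/(p+T)$ is their shrinkage factor for large spikes. Their worst-case signal may depend on the realized sample. Ours is fixed in advance, and the answer is different: for $p>T$ the spikes should be enlarged. Our lower bounds also assume no equivariance and allow $p\gg T$. Wang and Fan (2017) gave upper bounds in relative norms for POET with corrected eigenvalues. For a conflict between two risks in function estimation, see Cai, Low and Zhao (2007).

It is known that errors in the leading eigenvectors can distort optimized portfolios. Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) analyze this effect as $p$ grows with $T$ fixed, and correct it using the given constraint vector. Bernstein et al. (2026) study the eigenvector error itself. Bounding an attainable Sharpe ratio by a posterior mean, as we do in Theorem 4.1(i), is an idea used by Da, Nagel and Xiu (2024) for unknown expected returns. Our indefinite estimator borrows the errors-in-variables corrections of asset pricing (Shanken, 1992), in the split-sample form of Jegadeesh et al. (2019). We are not aware of an earlier lower bound for the first two norms in (1.2) jointly, or of the two minimax values in Section 4.

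Section 2 defines the estimators. Section 3 treats the conflict between norms, Section 4 treats portfolio allocation, and Section 5 concludes. The proofs are in the appendix.

We write $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_{\max}$ for the spectral, Frobenius, maximum column sum and entrywise maximum norms. For matrices, $O_p$ and $o_p$ refer to the spectral norm. Throughout, $\gamma=p/T$, which need not converge. Results of FLM are numbered as in their arXiv version.

## 2 Two Modifications of POET

### 2.1 Rescaling the principal components

Write the model as $Y=BF'+U$, where $Y$ and $U$ are $p\times T$ and $F$ is $T\times K$. We take $K$ as known. Let the columns of $\hat F/\sqrt T$ be the $K$ leading eigenvectors of $Y'Y$, and put $\hat\Lambda=Y\hat F/T$.

Let $\hat\Sigma_u$ be the sample covariance of the residuals $Y-\hat\Lambda\hat F'$, with its off-diagonal entries thresholded as in FLM. The threshold for entry $(i,j)$ is $C\omega_T$ times the sample standard deviation of $\hat u_{it}\hat u_{jt}$, where $C$ is a large constant. For $a\ne0$ define
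$$\hat\Sigma(a)=a\hat\Lambda\hat\Lambda'+\hat\Sigma_u. \tag{2.1}$$
POET is $\hat\Sigma(1)$.

**Example 2.1.** Take $K=1$, $B=b$ and $\hat\Sigma_u=\Sigma_u=I_p$. Suppose that $\hat\Lambda=b+d$, where $d\perp b$ and $\|d\|^2=\gamma$, as is typical of an error of size $T^{-1/2}$ in each loading. Then
$$\frac{d'\hat\Sigma(a)d}{d'\Sigma d}=1+a\gamma,\qquad b'\hat\Sigma(a)^{-1}b=\frac{\|b\|^2(\gamma+a^{-1})}{\|b\|^2+\gamma+a^{-1}}.$$
The first identity gives $\|\hat\Sigma(a)-\Sigma\|_\Sigma\ge |a|\sqrt p/T$, while entrywise consistency needs $a\to1$.

The second identity shows that, for every $a>0$, the quantity $b'\hat\Sigma(a)^{-1}b$ is at least about $\gamma$. The true value $b'\Sigma^{-1}b$ is about one. When $\gamma$ is large, a plug-in portfolio therefore takes far too much factor risk.

Our lower bounds show that neither difficulty can be avoided by leaving the family (2.1).

### 2.2 A split-sample precision estimator

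Divide the sample into three blocks of sizes $T_0,T_1,T_1$. Compute $W=\hat\Sigma_u^{-1}$ from block 0, and loading estimates $\hat\Lambda_1,\hat\Lambda_2$ from blocks 1 and 2. Set
$$\Omega_{12}=W-W\hat\Lambda_1(\hat\Lambda_2'W\hat\Lambda_1)^{-1}\hat\Lambda_2'W,\qquad J_1=W\hat\Lambda_1(\hat\Lambda_1'W\hat\Lambda_1)^{-1},$$
and
$$\tilde\Omega=\tfrac12(\Omega_{12}+\Omega_{12}')+(1+\sqrt\gamma)J_1J_1'. \tag{2.2}$$
Using two independent loading estimates removes the term $\gamma$ from the second identity in Example 2.1. The matrix $\tilde\Omega$ is symmetric but need not be positive semidefinite.

## 3 Asymptotic Properties

### 3.1 Assumptions

The first assumption collects the model conditions of FLM. No constant in it depends on $p$ or $T$.

**Assumption 3.1.**

(i) $K\ge1$ is fixed and $\operatorname{cov}(f_t)=I_K$. The entries of $B$ are bounded, and the eigenvalues of $B'B/p$ are bounded away from zero and infinity.

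(ii) $\lambda_{\min}(\Sigma_u)>c_1$, $\|\Sigma_u\|_1<c_2$ and $\operatorname{var}(u_{it}u_{jt})>c_1$ for all $i,j$, where $c_1>0$.

(iii) The process $(f_t,u_t)$ is strictly stationary with mean zero, and $Eu_tf_t'=0$. For all $s>0$,
$$P(|u_{it}|>s)\le e^{-(s/b_1)^{r_1}},\qquad P(|f_{kt}|>s)\le e^{-(s/b_2)^{r_2}}.$$
The strong mixing coefficient at lag $n$ is at most $e^{-c_3n^{r_3}}$. These constants are positive, and $\nu=3/r_1+1.5/r_2+1/r_3>1$.

(iv) The variables $p^{-1/2}(u_s'u_t-Eu_s'u_t)$ and $p^{-1/2}\|B'u_t\|$ have bounded fourth moments.

**Assumption 3.2.** $T\to\infty$, $p\ge c_0T$ for some $c_0>0$, $\log p=o(T^{1/(6\nu+6)})$, and $m_p\omega_T^{1-q}\to0$.

Exact constants require one more condition.

**Assumption 3.3.** The pairs $(f_t,u_t)$ are i.i.d., and $u_t$ is independent of $f_t$.

Our upper bounds hold along every sequence of models satisfying the stated assumptions, and hence uniformly over such models.

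The lower bounds are proved in the following **local Gaussian experiment**, in which $T\to\infty$, $p\ge c_0T$ and $\log p=o(T)$. Fix any $B_0$ satisfying Assumption 3.1(i) and any $\Sigma_u$ with $\lambda_{\min}(\Sigma_u)>c_1$ and $\|\Sigma_u\|_1<c_2$. Fix $\eta_T\to0$ with $\eta_T/\omega_T\to\infty$, and let
$$\mathcal B_T=\{B:\|B-B_0\|_{\max}\le\eta_T\}.$$
The vectors $f_t\sim N(0,I_K)$ and $u_t\sim N(0,\Sigma_u)$ are all independent. For $B\in\mathcal B_T$ these models satisfy Assumptions 3.1 and 3.3 with suitable constants. An estimator may use $Y$, $F$, $\Sigma_u$ and $B_0$.

We draw $B$, independently of $(F,U)$, as
$$B=B_0+\tau\Sigma_u^{1/2}Z_0,\qquad \tau=\frac{\eta_T}{2\sqrt{c_2\log p}}, \tag{3.1}$$
where $Z_0$ has independent standard normal entries. Then $T\tau^2\to\infty$, and a union bound gives $P(B\notin\mathcal B_T)\le K/p$.

In this experiment, $o_p$ refers to the joint law of $B$ and the data. An event whose joint probability tends to one also has probability tending to one along some nonrandom sequence $B\in\mathcal B_T$. Consistency that is uniform over $\mathcal B_T$ implies consistency under the joint law.

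### 3.2 A lower bound for all estimators

The rows of $B^+=(B'\Sigma_u^{-1}B)^{-1}B'\Sigma_u^{-1}$ are the factor-mimicking portfolios. For any symmetric estimator $\hat\Sigma$, put
$$\hat\Phi=B^+(\hat\Sigma-\Sigma_u)B^{+\prime}.$$
This is the factor covariance implied by $\hat\Sigma$, and its true value is $I_K$. Since $\|B^+\|^2=O(1/p)$, there is a constant $C_0$ such that
$$\|\hat\Phi-I_K\|\le C_0\,p^{-1}\|\hat\Sigma-\Sigma\|\le C_0\|\hat\Sigma-\Sigma\|_{\max}. \tag{3.2}$$

**Theorem 3.1.** *In the local Gaussian experiment with $p/T\to\infty$, every sequence of symmetric estimators satisfies*
$$\|\hat\Sigma-\Sigma\|_\Sigma\ge(1-o_p(1))\frac{\sqrt p}{T}\|\hat\Phi\|_F .$$
*Consequently,*
$$\frac{T}{\sqrt{Kp}}\|\hat\Sigma-\Sigma\|_\Sigma+\|\hat\Phi-I_K\|\ge1-o_p(1). \tag{3.3}$$

An estimator thus incurs relative error in proportion to the amount of factor variance that it reports.

**Corollary 3.1.** *In the setting of Theorem 3.1, suppose that $\|\hat\Sigma-\Sigma\|_{\max}=o_p(1)$, or only that $\|\hat\Sigma-\Sigma\|=o_p(p)$. Then*
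$$\|\hat\Sigma-\Sigma\|_\Sigma\ge(1-o_p(1))\frac{\sqrt{Kp}}{T}.$$
*If $\hat\Sigma$ is also positive semidefinite, then $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|\ge(1-o_p(1))\,p/T$.*

### 3.3 Attainment of the bound

Let $\delta_T=\sqrt{m_p}\,\omega_T^{1-q/2}$. This is the usual normalized Frobenius rate for a sparse covariance matrix (Cai and Zhou, 2012). It tends to zero under Assumption 3.2.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold, and let $a=a_T\in(0,1]$ be nonrandom.*

*(i) The estimator $\hat\Sigma(a)$ has $\hat\Phi=aI_K+o_p(1)$ and*
$$\|\hat\Sigma(a)-\Sigma\|_\Sigma=O_p\big(a\sqrt p/T+\delta_T\big).$$
*If $a\ge T/(p+T)$, then also $\|\hat\Sigma(a)^{-1}-\Sigma^{-1}\|=O_p(m_p\omega_T^{1-q})$.*

*(ii) If Assumption 3.3 holds as well, then*
$$\|\hat\Sigma(a)-\Sigma\|_\Sigma=(1+o_p(1))\,a\frac{\sqrt{Kp}}T+O_p(\delta_T).$$
*If moreover $p/T\to\infty$, then $\|\Sigma^{-1/2}\hat\Sigma(1)\Sigma^{-1/2}-I_p\|=(1+o_p(1))\,p/T$.*

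**Corollary 3.2.** *Consider a class of models satisfying Assumptions 3.1 and 3.2 that contains the Gaussian models with $B\in\mathcal B_T$. The following statements hold, with consistency understood uniformly over the class.*

*(i) $\hat\Sigma(1)$ is consistent in $\|\cdot\|_{\max}$, and $\hat\Sigma(T/(p+T))$ is consistent in $\|\cdot\|_\Sigma$. The inverse of each is consistent in spectral norm.*

*(ii) An estimator that is consistent in both $\|\cdot\|_{\max}$ and $\|\cdot\|_\Sigma$ exists if and only if $p=o(T^2)$.*

**Remark 3.1.**

1. Suppose that Assumption 3.3 holds and $\delta_T=o(\sqrt p/T)$. For $q=0$ the latter means $p\gg m_pT\log p$. Then $\hat\Sigma(a)$ gives asymptotic equality in (3.3) for every $a\in(0,1]$. So (3.3) is the exact trade-off, and POET lies at one end of it.

2. The third remark after Theorem 3.2 of FLM says that the relative spectral error of POET does not diverge. This is not correct when $p/T\to\infty$. By Corollary 3.1, the error then diverges in the worst case for every positive semidefinite, entrywise consistent estimator.

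## 4 Positive Definiteness and Portfolio Allocation

### 4.1 The risk ratio

Let $\mu\ne0$ be a nonrandom signal, such as a vector of return forecasts. The data still have mean zero. The oracle minimizes $w'\Sigma w$ subject to $\mu'w=1$. If a vector $w$ is rescaled to satisfy this constraint, the ratio of its variance to the oracle's is
$$\mathcal R(w)=\frac{(w'\Sigma w)(\mu'\Sigma^{-1}\mu)}{(\mu'w)^2}\ge1 .$$
We set $\mathcal R(w)=\infty$ if $\mu'w=0$. The choice $\mu=(1,\dots,1)'$ gives the minimum variance problem in Section 6.6 of FLM.

Let $\gamma_*=(3+\sqrt5)/2$, the solution of $\gamma=1+\sqrt\gamma$. Define
$$\rho(\gamma)=\frac{(1+\sqrt\gamma)^2}{1+2\sqrt\gamma},\qquad
\rho_+(\gamma)=\begin{cases}\rho(\gamma),&\gamma\le\gamma_*,\\[4pt] \dfrac{(\gamma^2+\gamma-1)^2}{4\gamma^2(\gamma-1)},&\gamma>\gamma_*,\end{cases}\qquad
\rho_{\rm P}(\gamma)=\frac{(\gamma+3)^2}{4(\gamma+2)} .$$
Lemma C.1 shows that $\rho_+(\gamma)>\rho(\gamma)$ for every $\gamma>\gamma_*$.

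### 4.2 Exact minimax ratios

**Theorem 4.1.** *Consider the local Gaussian experiment, and let $\epsilon>0$.*

*(i) Every rule $\hat w=\hat w(Y,F,\mu)$ satisfies*
$$\sup_{B\in\mathcal B_T,\ \mu\ne0}P_B\{\mathcal R(\hat w)\ge(1-\epsilon)\rho(\gamma)\}\to1 .$$

*(ii) If $\hat w=\hat\Omega\mu$, where $\hat\Omega=\hat\Omega(Y,F)$ is symmetric, positive semidefinite and does not depend on $\mu$, then the same holds with $\rho_+(\gamma)$ in place of $\rho(\gamma)$.*

Both bounds are attained. In (2.2), take $T_0=o(T)$ such that Assumption 3.2 holds with $T_0$ in place of $T$. Any sequence with $T_0/T\to0$ slowly enough will do. Define $a_+>0$ by
$$a_+^{-1}=\max\{1+\sqrt\gamma-\gamma,\,0\}+T^{-1}.$$

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold. For every nonrandom sequence $\mu\ne0$:*

*(i) $\mathcal R(\tilde\Omega\mu)\le(1+o_p(1))\rho(\gamma)$.*

*(ii) $\hat\Sigma(a_+)$ is positive definite with probability tending to one, and $\mathcal R(\hat\Sigma(a_+)^{-1}\mu)\le(1+o_p(1))\rho_+(\gamma)$.*

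*(iii) POET satisfies $\mathcal R(\hat\Sigma(1)^{-1}\mu)\le(1+o_p(1))\rho_{\rm P}(\gamma)$. If $\gamma\ge\sqrt2-1$, some sequence $\mu$ gives equality.*

**Table 1.** Asymptotic worst-case ratio of actual to oracle variance, computed from the formulas above.

| $p/T$ | 1 | 2 | 5 | 10 | 25 | 100 |
|---|---|---|---|---|---|---|
| Best rule, $\rho$ | 1.33 | 1.52 | 1.91 | 2.37 | 3.27 | 5.76 |
| Best positive definite estimator, $\rho_+$ | 1.33 | 1.52 | 2.10 | 3.30 | 7.02 | 25.8 |
| POET, $\rho_{\rm P}$ | 1.33 | 1.56 | 2.29 | 3.52 | 7.26 | 26.0 |

**Remark 4.1.**

1. The matrix $\tilde\Omega$ does not use $\mu$, the factors or $\Sigma_u$. In the worst case it still matches any rule that knows all three. The gap between $\rho$ and $\rho_+$ therefore closes once positive definiteness is dropped.

2. Ignoring the term $T^{-1}$, the multiplier $a_+$ is below one for $\gamma<1$ and equals one at $\gamma=1$, where POET is exactly minimax. It then increases to infinity as $\gamma\uparrow\gamma_*$. For fixed $\gamma>\gamma_*$, the proof shows that $\rho(\gamma)$ is also attained by (2.1) with the *negative* multiplier $a=(1+\sqrt\gamma-\gamma)^{-1}$.

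3. All three precision estimators in Theorem 4.2 converge to $\Sigma^{-1}$ in spectral norm. That norm cannot distinguish a worst-case ratio of order $\sqrt\gamma$ from one of order $\gamma$.

## 5 Conclusion and Discussion

For i.i.d. Gaussian data with $p\gg T$, POET is optimal to first order in two constrained senses. Among entrywise consistent estimators it has the smallest worst-case relative error, once $\sqrt p/T$ dominates the error in the sparse part. Among positive definite estimators formed without the signal it has the smallest worst-case portfolio risk ratio. In each case, dropping the constraint improves the rate.

The results assume a fixed number of pervasive factors. The exact constants also need Assumption 3.3, and we have not determined them under serial dependence. The lower bounds use Gaussian errors, so a particular non-Gaussian error law may permit smaller constants. Finally, Theorem 4.1(ii) concerns one matrix that must serve every signal. If $\mu$ is known in advance, any $w$ with $\mu'w>0$ equals $\Omega\mu$ for some positive definite $\Omega$, and only Theorem 4.1(i) applies.

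# Appendix

## A Preliminary lemmas

We quote the following facts from FLM, specialized to $p\ge c_0T$. Part (i) is in their Lemmas C.3, C.9 and C.10. Part (ii) comes from their Theorem 3.1, whose proof (Theorem A.1) bounds the norm $\|\cdot\|_1$, and from the last step of their Appendix C.

**Lemma A.1 (FLM).** *Under Assumptions 3.1 and 3.2:*

*(i) There is a $K\times K$ matrix $H$ with $\|\hat F-FH'\|_F=O_p(1)$ and $H'H=I_K+O_p(T^{-1/2})$. Also $F'F/T=I_K+O_p(T^{-1/2})$ and $\|UU'/T-\Sigma_u\|_{\max}=O_p(\omega_T)$.*

*(ii) $\|\hat\Sigma_u-\Sigma_u\|_1=O_p(m_p\omega_T^{1-q})$ and $\|\hat\Sigma_u-\Sigma_u\|_{\max}=O_p(\omega_T)$.*

Since $\|A\|\le p\|A\|_{\max}$ and $\|A\|_F^2\le p\|A\|_1\|A\|_{\max}$, the lemma implies
$$\|U\|=o_p(\sqrt{pT}),\qquad \|\hat\Sigma_u-\Sigma_u\|=o_p(1),\qquad \|\hat\Sigma_u-\Sigma_u\|_F=O_p(\sqrt p\,\delta_T). \tag{A.1}$$

**Change of coordinates.** From now on we multiply $Y,U,B,\hat\Lambda$ and $\mu$ on the left by $\Sigma_u^{-1/2}$, and $w$ by $\Sigma_u^{1/2}$. Covariance and precision matrices are transformed by the corresponding congruences. The estimators are not recomputed.

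This leaves $\hat\Phi$, $\mathcal R$ and the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ unchanged. It also preserves (A.1) and the form of (2.1) and (2.2). We may thus take
$$\Sigma_u=I_p,\qquad \Sigma=I_p+BB',$$
where the singular values of $B$ are of order $\sqrt p$. Let $P$ be the orthogonal projection onto the column space of $B$, and let $Q=I_p-P$. Then
$$Q\preceq\Sigma^{-1}\preceq I_p,\qquad \Sigma^{-1}B=B(I_K+B'B)^{-1},\qquad B'\Sigma^{-1}B=I_K+O(1/p). \tag{A.2}$$

**Lemma A.2.** *Let $D_0=UF/T$.*

*(i) Under Assumptions 3.1 and 3.2, with probability tending to one we can write $\hat\Lambda=(B+D)G$, where*
$$GG'=I_K+o_p(1),\qquad D=D_0+o_p(\sqrt\gamma),\qquad D_0=O_p(\sqrt\gamma).$$

*(ii) If Assumption 3.3 also holds, then $D_0'D_0=\gamma(I_K+o_p(1))$. Moreover, for any vector $v$ independent of the sample,*
$$\|D'v\|+\|D_0'v\|=O_p(T^{-1/2})\|v\|.$$
*In particular, $PD=O_p(T^{-1/2})$.*

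*Proof.* (i) Let $G=F'\hat F/T$. By Lemma A.1(i),
$$G-H'=(F'F/T-I_K)H'+F'(\hat F-FH')/T=O_p(T^{-1/2}).$$
Hence $GG'=I_K+o_p(1)$, and
$$\Xi:=\hat FG^{-1}-F=\{\hat F-FH'+F(H'-G)\}G^{-1}=O_p(1).$$
Since $\hat\Lambda=BG+U\hat F/T$, the representation holds with $D=D_0+U\Xi/T$. By (A.1), $U\Xi/T=o_p(\sqrt\gamma)$.

Each entry of $D_0$ is an average of centered variables $u_{it}f_{kt}$ with bounded fourth moments. Davydov's covariance inequality and the mixing condition show that its variance is $O(1/T)$. Thus $E\|D_0\|_F^2=O(\gamma)$. This calculation is made in the original coordinates, and the change of coordinates affects only the constant.

(ii) We have
$$D_0'D_0=\frac\gamma T\sum_tf_tf_t'\frac{\|u_t\|^2}{p}+\frac1{T^2}\sum_{s\ne t}f_sf_t'\,u_s'u_t .$$
The terms of the first sum are i.i.d. with mean $I_K$ and bounded second moments. In each entry of the second sum, the terms have mean zero and variance $p$, and terms with different unordered pairs $\{s,t\}$ are uncorrelated. The second part is therefore $O_p(\sqrt p/T)=o_p(\gamma)$.

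Given $v$, the expectations of $\|F'U'v\|^2$ and $\|U'v\|^2$ are $KT\|v\|^2$ and $T\|v\|^2$. Together with $\Xi=O_p(1)$, this proves the bound on $D'v$ and $D_0'v$. Applying it to an orthonormal basis of the column space of $B$ gives the bound on $PD$. ∎

**Lemma A.3.** *Let Assumptions 3.1 and 3.2 hold. Put $W=\hat\Sigma_u^{-1}$, $N=\hat\Lambda'W\hat\Lambda$, $J=W\hat\Lambda N^{-1}$ and $\Omega_0=W-W\hat\Lambda N^{-1}\hat\Lambda'W$. Then*
$$\Omega_0=Q+o_p(1),\quad \Omega_0B=-\Omega_0D,\quad J=O_p(p^{-1/2}),\quad B'JJ'B=I_K+o_p(1).$$
*If $|a|^{-1}=O(\gamma)$, then $\hat\Sigma(a)^{-1}=\Omega_0+a^{-1}J(I_K+o_p(1))J'$.*

*Proof.* The matrix $\Omega_0$ does not change when $\hat\Lambda$ is replaced by $B+D$. We have $W=I_p+o_p(1)$ and $D/\sqrt p=o_p(1)$. It follows that $\Omega_0=Q+o_p(1)$ and $N^{-1}=O_p(1/p)$, and hence $J=O_p(p^{-1/2})$.

The identity $\Omega_0\hat\Lambda=0$ gives $\Omega_0B=-\Omega_0D$. The identity $J'\hat\Lambda=I_K$ gives $J'B=G^{-1}-J'D=G^{-1}+o_p(1)$, which proves the fourth claim. Finally, Woodbury's formula can be written as
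$$\hat\Sigma(a)^{-1}=\Omega_0+a^{-1}J(I_K+a^{-1}N^{-1})^{-1}J',$$
and $a^{-1}N^{-1}=O_p(1/T)$. ∎

**Lemma A.4.** *In the local Gaussian experiment, $B=\bar B+Z$, where $\bar B$ is a function of $(Y,F)$. Given $(Y,F)$, the rows of $Z$ are independent $N(0,\Psi)$ vectors, and*
$$T\Psi=I_K+o_p(1),\qquad Z'Z=\gamma(I_K+o_p(1)),\qquad \bar B=O_p(\sqrt p).$$
*If a matrix $C$ and a symmetric matrix $A$ are functions of $(Y,F)$, then*
$$\|Z'C\|_F=O_p(T^{-1/2})\|C\|_F,\qquad \|Z'AZ\|_F=O_p(T^{-1})\big(|\operatorname{tr}A|+\|A\|_F\big). \tag{A.3}$$

*Proof.* In the new coordinates, and given $F$, the rows of $Y$ follow independent Gaussian regressions on $F$ with unit noise variance. By (3.1), their coefficient vectors have independent Gaussian priors with covariance $\tau^2I_K$. The posterior is therefore as stated, with $\Psi=(F'F+\tau^{-2}I_K)^{-1}$. Since $T\tau^2\to\infty$, we have $T\Psi=I_K+o_p(1)$.

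Write $Z=Z_1\Psi^{1/2}$, where $Z_1$ is standard Gaussian and independent of $(Y,F)$. The law of large numbers gives the claim for $Z'Z$, and $\|\bar B\|\le\|B\|+\|Z\|$. Conditionally on $(Y,F)$,
$$E\|Z_1'C\|_F^2=K\|C\|_F^2,\qquad E\|Z_1'AZ_1\|_F^2=K(\operatorname{tr}A)^2+K(K+1)\|A\|_F^2 .$$
Markov's inequality gives (A.3). ∎

## B Proofs for Section 3

**Proof of Theorem 3.1.** Put $A=\hat\Sigma-I_p$, which is a function of $(Y,F)$. Let
$$\Delta=\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2},\qquad L=\|\Delta\|_F=\sqrt p\,\|\hat\Sigma-\Sigma\|_\Sigma .$$
We evaluate $\Delta$ on the columns of $QZ$.

We first bound the size of $A$. Since $A=BB'+\Sigma^{1/2}\Delta\Sigma^{1/2}$ and $Q\Sigma^{1/2}=Q$,
$$PAP=B\hat\Phi B',\qquad QAP=Q\Delta\Sigma^{1/2}P,\qquad QAQ=Q\Delta Q .$$
Using $\operatorname{tr}A=\operatorname{tr}(PAP)+\operatorname{tr}(QAQ)$, we obtain
$$|\operatorname{tr}A|+\|A\|_F=O_p(1)\big(p\|\hat\Phi\|_F+\sqrt p\,L\big). \tag{B.1}$$

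By Lemma A.4 and $\gamma\to\infty$,
$$B'Z=Z'Z+\bar B'Z=Z'Z+O_p(\sqrt\gamma)=\gamma(I_K+o_p(1)). \tag{B.2}$$
Thus $PZ=BR$, where $R=(B'B)^{-1}B'Z=O_p(1/T)$.

Expanding $Q=I_p-P$ gives
$$Z'Q\Delta QZ=(B'Z)'\hat\Phi(B'Z)+Z'AZ-Z'APZ-Z'PAZ. \tag{B.3}$$
Here $Z'APZ=(Z'A\bar B+Z'AZ)R$. By (A.3), $\|Z'A\bar B\|_F=O_p(\sqrt\gamma)\|A\|_F$. Using (A.3) again and then (B.1), the last three terms of (B.3) have Frobenius norm at most
$$O_p\Big(\frac{\sqrt\gamma}T\Big)\big(p\|\hat\Phi\|_F+\sqrt p\,L\big)=O_p(\gamma^{3/2})\|\hat\Phi\|_F+O_p(\gamma T^{-1/2})L .$$

The left side of (B.3) has Frobenius norm at most $\|Z\|^2L=(1+o_p(1))\gamma L$. By (B.2), the first term on the right has Frobenius norm at least $(1-o_p(1))\gamma^2\|\hat\Phi\|_F$. Therefore
$$(1+o_p(1))\gamma L\ge(1-o_p(1))\gamma^2\|\hat\Phi\|_F,$$
which is the first claim. The second follows from $\|\hat\Phi\|_F\ge\sqrt K\max\{1-\|\hat\Phi-I_K\|,0\}$. ∎

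**Proof of Corollary 3.1.** The first claim follows from (3.2) and (3.3).

For the second, keep the notation above and write $QZ=Z(I_K-R)-\bar BR$. Then
$$Z'Q\Delta QZ=(I_K-R)'Z'AZ(I_K-R)+R'\bar B'A\bar BR-X-X',$$
where $X=(I_K-R)'Z'A\bar BR$. We bound each term.

- Since $A\succeq-I_p$, the first term is at least $-O_p(\gamma)I_K$ in the semidefinite order.
- Since $A=BB'+o_p(p)$ and $\bar B=B+o_p(\sqrt p)$, the second term equals $(B'Z)'(B'Z)+o_p(\gamma^2)=\gamma^2(I_K+o_p(1))$.
- Since $\|A\bar B\|_F=O_p(p^{3/2})$, (A.3) gives $X=O_p(\gamma^{3/2})$.

Hence $\|Z\|^2\|\Delta\|\ge(1-o_p(1))\gamma^2$, as required. ∎

**Proof of Theorem 3.2.** Let $\Gamma=GG'=I_K+o_p(1)$. By Lemma A.2,
$$\hat\Sigma(a)-\Sigma=B(a\Gamma-I_K)B'+a(B\Gamma D'+D\Gamma B')+aD\Gamma D'+(\hat\Sigma_u-I_p). \tag{B.4}$$
Since $B^+B=I_K$ and $B^+=O(p^{-1/2})$, this gives $\hat\Phi=aI_K+o_p(1)$.

Multiply (B.4) on both sides by $\Sigma^{-1/2}$. By (A.1) and (A.2), the four resulting terms have Frobenius norms
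$$O_p(1),\qquad O_p(\sqrt\gamma),\qquad O_p(a\gamma),\qquad O_p(\sqrt p\,\delta_T).$$
Dividing by $\sqrt p$ and using $p^{-1/2}+T^{-1/2}=O(\delta_T)$ proves the rate in (i).

If $a\ge T/(p+T)$, then $a^{-1}\le1+\gamma$, and Lemma A.3 gives $\|\hat\Sigma(a)^{-1}-\hat\Sigma(1)^{-1}\|=O_p(1/T)$. The bound for the inverse now follows from (1.2).

Under Assumption 3.3, the inequalities $D'QD\preceq D'\Sigma^{-1}D\preceq D'D$ and Lemma A.2(ii) give $D'\Sigma^{-1}D=\gamma(I_K+o_p(1))$. The third term therefore has exactly $K$ nonzero eigenvalues, each equal to $a\gamma(1+o_p(1))$. The other three terms have total Frobenius norm $O_p(\sqrt p\,\delta_T)$ and total spectral norm $O_p(\sqrt\gamma)$. Both claims in (ii) follow. ∎

**Proof of Corollary 3.2.** Part (i) follows from (1.2) and Theorem 3.2(i). The same results show that POET is consistent in both norms when $p=o(T^2)$.

Otherwise $p\ge cT^2$ along a subsequence, for some $c>0$. On that subsequence, Corollary 3.1 shows that an entrywise consistent estimator has $\|\hat\Sigma-\Sigma\|_\Sigma\ge\sqrt{cK}(1-o_p(1))$. ∎

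## C Proofs for Section 4

### C.1 An elementary optimization

For $x\ge0$ and $h>1$, define
$$r(x,h)=\frac{(x+1)(x+\gamma+h^2)}{(x+h)^2},\qquad \bar r(h)=\frac{(\gamma+h^2-1)^2}{4(h-1)(\gamma+h^2-h)},$$
and put $r(\infty,h)=1$.

**Lemma C.1.** *We have $r(x,h)\le\bar r(h)$ for all $x\in[0,\infty]$, and $\bar r(h)\ge h/4$. Equality $r(x,h)=\bar r(h)$ holds in the following cases.*

| Range | $h$ | $x$ | $\bar r(h)$ |
|---|---|---|---|
| $\gamma>0$ | $1+\sqrt\gamma$ | $\sqrt\gamma$ | $\rho(\gamma)$ |
| $\gamma\ge\gamma_*$ | $\gamma$ | $x_+=\gamma\dfrac{\gamma^2-\gamma-1}{\gamma^2-\gamma+1}$ | $\rho_+(\gamma)$ |
| $\gamma\ge\sqrt2-1$ | $1+\gamma$ | $\dfrac{\gamma^2+2\gamma-1}{\gamma+1}$ | $\rho_{\rm P}(\gamma)$ |

*For $\gamma>\gamma_*$ we also have $0<x_+<\gamma$, $\gamma x_+\ge x_++\gamma$ and $\rho_+(\gamma)>\rho(\gamma)$.*

*Proof.* Put $y=1/(x+h)$, $\beta_1=h-1$ and $\beta_2=\gamma+h^2-h$. Then $r=(1-\beta_1y)(1+\beta_2y)$. This concave quadratic has maximum $(\beta_1+\beta_2)^2/(4\beta_1\beta_2)=\bar r(h)$, attained at $y=(\beta_2-\beta_1)/(2\beta_1\beta_2)$. Substitution gives the table. Also $\bar r(h)\ge r(h,h)\ge h/4$.

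Let $\gamma>\gamma_*$. The bounds $0<x_+<\gamma$ are immediate, and $\gamma x_+\ge x_++\gamma$ reduces to $\gamma^2-3\gamma+1\ge0$. By the Cauchy–Schwarz inequality, $h\mapsto r(x,h)$ has its unique minimum at $h=1+\gamma/x$. Hence
$$\rho_+(\gamma)\ge r(\sqrt\gamma,\gamma)>r(\sqrt\gamma,1+\sqrt\gamma)=\rho(\gamma).\qquad∎$$

### C.2 Proof of Theorem 4.1

Let $b,\bar b,z$ be the first columns of $B,\bar B,Z$ in Lemma A.4. For a nonrandom $x>0$ with $x=O(\gamma)$, draw
$$\mu=b+\alpha,\qquad \alpha\sim N(0,(x/p)I_p),$$
with $\alpha$ independent of $(B,Y,F)$. Given $(B,\mu)$, the data have law $P_B$. It therefore suffices to prove the lower bounds in probability under the joint law.

By (A.2), we have $b'\Sigma^{-1}b=1+o_p(1)$, $\alpha'\Sigma^{-1}b=O_p(\sqrt{x/p})=o_p(1)$ and $\alpha'\Sigma^{-1}\alpha=x(1+o_p(1))$. Thus
$$\mu'\Sigma^{-1}\mu=(1+x)(1+o_p(1)). \tag{C.1}$$

Define
$$g=\mu-\bar b=z+\alpha,\qquad \tilde\gamma=p\Psi_{11},\qquad \kappa=\frac{x}{x+\tilde\gamma},\qquad \zeta=\alpha-\kappa g .$$
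Then $\tilde\gamma=\gamma(1+o_p(1))$. Given $(Y,F)$, the vectors $g$ and $\zeta$ are independent centered Gaussian vectors, with covariances $p^{-1}(x+\tilde\gamma)I_p$ and $\kappa\Psi_{11}I_p$.

If $\hat w=0$, then $\mathcal R=\infty$. Otherwise put $w=\hat w/\|\hat w\|$ and $d=b'w$. The vector $w$ is a function of $(Y,F,g)$, so $\zeta'w=O_p(T^{-1/2})$. Hence
$$|\alpha'w|\le\kappa\|g\|+o_p(1)=(1+o_p(1))\frac{x}{\sqrt{x+\gamma}}+o_p(1). \tag{C.2}$$
We also have
$$\mu'w=d+\alpha'w,\qquad w'\Sigma w\ge1+d^2. \tag{C.3}$$

*Part (i).* By (C.3), the Cauchy–Schwarz inequality and (C.2),
$$\frac{(\mu'w)^2}{w'\Sigma w}\le1+(\alpha'w)^2\le(1+o_p(1))\Big(1+\frac{x^2}{x+\gamma}\Big).$$
Taking $x=\sqrt\gamma$ and using (C.1) gives $\mathcal R(\hat w)\ge(1-o_p(1))\rho(\gamma)$.

*Part (ii).* By part (i), we need only consider those $T$ for which $\gamma>\gamma_*$. Take $x=x_+$. We first show that positive semidefiniteness forces
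$$\bar b'w\ge-o_p(1). \tag{C.4}$$

Put $v=\hat\Omega\bar b$, which is a function of $(Y,F)$. If $v=0$, then $\bar b'w=0$. Otherwise,
$$\bar b'\hat\Omega\mu=\bar b'\hat\Omega\bar b+v'g\ge v'g=O_p(T^{-1/2})\|v\|,$$
because $(x+\tilde\gamma)/p=O_p(1/T)$.

Next, $\|\hat\Omega\mu\|\ge|\xi|\,\|v\|$, where
$$\xi=\frac{v'\hat\Omega\mu}{\|v\|^2}=1+\frac{v'\hat\Omega g}{\|v\|^2}.$$
Given $(Y,F)$, the variable $\xi$ is normal with mean one, possibly degenerate. Whatever its variance, a normal density with mean one is less than one on $[-\frac12,\frac12]$. Thus $P(|\xi|\le t)\le2t$ for $t\le\frac12$, and so $\|v\|=O_p(1)\|\hat\Omega\mu\|$. This proves (C.4).

Since $b=\bar b+(1-\kappa)g-\zeta$, (C.4) gives $d\ge(1-\kappa)g'w-o_p(1)$. As $\kappa/(1-\kappa)=x/\tilde\gamma=O_p(1)$, it follows that
$$\alpha'w=\kappa g'w+\zeta'w\le\frac{x}{\tilde\gamma}\,d+o_p(1). \tag{C.5}$$

For $t\ge0$ define
$$\psi(t)=\frac{t+\min\{xt/\gamma,\ x/\sqrt{x+\gamma}\}}{\sqrt{1+t^2}} .$$
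Positive semidefiniteness also gives $\mu'w\ge0$. If $d<0$, then (C.3) and (C.5) give $\mu'w\le o_p(1)$. If $d\ge0$, we use (C.2), (C.3) and (C.5) together. In either case,
$$0\le\frac{\mu'w}{\sqrt{w'\Sigma w}}\le(1+o_p(1))\sup_{t\ge0}\psi(t)+o_p(1).$$

The function $\psi$ increases up to $t_0=\gamma/\sqrt{x+\gamma}$. Beyond $t_0$, its derivative has the sign of
$$1-\frac{tx}{\sqrt{x+\gamma}}\le1-\frac{\gamma x}{x+\gamma}\le0,$$
where the last inequality is from Lemma C.1. Therefore $\sup\psi=\psi(t_0)\ge\psi(\infty)=1$, and
$$\psi(t_0)^2=\frac{(x+\gamma)^2}{x+\gamma+\gamma^2}.$$
With (C.1), this gives
$$\mathcal R(\hat w)\ge(1-o_p(1))\,r(x_+,\gamma)=(1-o_p(1))\rho_+(\gamma).\qquad∎$$

### C.3 Proof of Theorem 4.2

Write $\mu=Bc+\alpha$ with $B'\alpha=0$. Put $n_1=\|c\|^2$, $n_2=\|\alpha\|^2$ and $x=n_2/n_1\in[0,\infty]$. These quantities are now nonrandom.

**Lemma C.2.** *Suppose that $D_0'D_0=\gamma(I_K+o_p(1))$, and that $D_0'v=O_p(T^{-1/2})$ for every nonrandom sequence of unit vectors $v$. Let $h=h_T>1$ be nonrandom, and let a symmetric matrix $\Omega$ satisfy:*

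*(a) $\Omega=Q+o_p(1)$;*

*(b) $\Omega B=-D_0+o_p(\sqrt\gamma)$;*

*(c) $B'\Omega B=h(I_K+o_p(1))$;*

*(d) $B'\Omega v=o_p(\sqrt h)$ for every nonrandom sequence of unit vectors $v$.*

*Then $\mathcal R(\Omega\mu)=r(x,h)+o_p(\bar r(h))$.*

*Proof.* Let $w=\Omega\mu$. By (a), (c) and (d),
$$\mu'w=(hn_1+n_2)(1+o_p(1)).$$
By (a) and (b), $w=\alpha-D_0c+o_p(\sqrt{n_2+\gamma n_1})$. The hypotheses on $D_0$ then give
$$\|w\|^2=(n_2+\gamma n_1)(1+o_p(1)).$$
By (c) and (d),
$$\|B'w\|^2=h^2n_1+o_p(h^2n_1+hn_2).$$
Finally, $w'\Sigma w=\|w\|^2+\|B'w\|^2$, and $\mu'\Sigma^{-1}\mu=(n_1+n_2)(1+o(1))$ by (A.2). Hence
$$\mathcal R(w)=(1+o_p(1))\,r(x,h)+o_p(h)\frac{n_2(n_1+n_2)}{(hn_1+n_2)^2}.$$
The last fraction is at most one, and $h\le4\bar r(h)$ by Lemma C.1. ∎

*Parts (ii) and (iii).* Let $\Omega=\hat\Sigma(a)^{-1}$ with $|a|^{-1}=O(\gamma)$. By Lemmas A.2 and A.3,
$$\Omega_0B=-\Omega_0D=-D_0+o_p(\sqrt\gamma),\qquad B'\Omega_0B=D'\Omega_0D=\gamma(I_K+o_p(1)).$$
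Lemma A.3 also gives
$$\Omega-\Omega_0=O_p(1/T),\qquad (\Omega-\Omega_0)B=O_p(\sqrt{\gamma/T}),\qquad B'(\Omega-\Omega_0)B=a^{-1}I_K+o_p(\gamma).$$
So (a) and (b) hold. If $h=\gamma+a^{-1}+o(\gamma)$ is of exact order $\gamma$, then (c) holds, and (d) follows from (b).

For $a=a_+$, take $h=\max\{1+\sqrt\gamma,\gamma\}$, so that $\bar r(h)=\rho_+(\gamma)$. The matrix $\hat\Sigma(a_+)$ is positive definite whenever $\hat\Sigma_u$ is, and this has probability tending to one by (A.1). This proves (ii).

For $a=1$, take $h=1+\gamma$, so that $\bar r(h)=\rho_{\rm P}(\gamma)$. Equality is obtained by choosing $\mu$ with the value of $x$ in the last row of Lemma C.1. This proves (iii).

For fixed $\gamma>\gamma_*$, the choice $a^{-1}=1+\sqrt\gamma-\gamma$ and $h=1+\sqrt\gamma$ proves the claim about negative multipliers in Remark 4.1.

*Part (i).* Take $h=1+\sqrt\gamma$. By (A.1) applied to block 0, $W=I_p+o_p(1)$. Lemma A.2 applied to blocks 1 and 2 gives $\hat\Lambda_k=(B+D_k)G_k$ for $k=1,2$.

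Write $B_k=B+D_k$. The matrices $G_k$ cancel in $\Omega_{12}$, so
$$\Omega_{12}=W-WB_1(B_2'WB_1)^{-1}B_2'W .$$
As in Lemma A.3,
$$\Omega_{12}=Q+o_p(1),\qquad \Omega_{12}B=-\Omega_{12}D_1,\qquad B'\Omega_{12}=-D_2'\Omega_{12}, \tag{C.6}$$
and
$$J_1=O_p(p^{-1/2}),\qquad B'J_1J_1'B=I_K+o_p(1). \tag{C.7}$$
In particular, $hJ_1J_1'=o_p(1)$ and $hJ_1J_1'B=O_p(h/\sqrt p)=o_p(1)$. This proves (a).

Let $D_0$ be the matrix of Lemma A.2 computed from blocks 1 and 2 together. It is the average of the corresponding matrices for the two blocks. Since $2T_1/T\to1$, it satisfies the hypotheses of Lemma C.2. By (C.6) and Lemma A.2,
$$\tilde\Omega B=-\tfrac12Q(D_1+D_2)+o_p(\sqrt\gamma)=-D_0+o_p(\sqrt\gamma),$$
which is (b).

Now let $v$ be any vector determined by blocks 0 and 1. Then $Wv$ and the columns of $WB_1$ are independent of block 2. By (C.6) and Lemma A.2(ii),
$$\begin{aligned}\|B'\Omega_{12}v\|&\le\|D_2'Wv\|+\|D_2'WB_1\|\,\|(B_2'WB_1)^{-1}B_2'W\|\,\|v\|\\&=O_p(T^{-1/2})\|v\|+O_p(\sqrt{p/T})\,O_p(p^{-1/2})\|v\|=O_p(T^{-1/2})\|v\|.\end{aligned} \tag{C.8}$$
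The same bound holds for $\Omega_{12}'$, with blocks 1 and 2 exchanged. Taking $v$ nonrandom proves (d).

Taking $v$ to be each column of $D_1$ in (C.8) gives
$$B'\Omega_{12}B=-B'\Omega_{12}D_1=O_p(\sqrt{\gamma/T})=o_p(h).$$
With (C.7), this proves (c). Lemmas C.1 and C.2 now give $\mathcal R(\tilde\Omega\mu)\le(1+o_p(1))\rho(\gamma)$. ∎
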